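# Stable Oscillations of LBMP and the Analytic Rate Laws That Avoid Them

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Logarithm-Barrier-based Multipath Protocol (LBMP) is known to converge when each source solves its local problem exactly. Its practical implementation does something else: it moves each path rate in proportion to $1/P-1/q$, where $P$ is the path price and $q$ is the marginal utility of the path. We ask which comparisons of $P$ with $q$ preserve convergence. In the delay-free fluid model, we answer this question for all real-analytic laws that decrease in $P$, increase in $q$, and vanish when $P=q$. With positive barrier weights, every such law is locally stable, and is globally convergent under single-path routing. It converges for all multipath networks, utilities, and gains if and only if it depends on $q-P$ alone. Every other law has an exponentially stable limit cycle on a network of two paths and three links, for a suitable utility, capacities, gains, and weights. For LBMP itself, the logarithmic utility suffices. With suitable gains and all sufficiently small barrier weights, almost all of the traffic swings from one path to the other indefinitely. Oscillations also occur with common stepsizes on a larger network, and they persist under discrete, delayed updates with small steps.

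**Index Terms**—Traffic management, multipath routing, logarithm barrier, global stability, limit cycle.

## 1 Introduction

Multipath traffic management lets a source divide its traffic according to the prices announced by the links. The underlying utility maximization is not strictly concave in the path rates, which makes stable protocols difficult to design. Xu, Liu, Liu, and Zhang [1] address this difficulty with logarithm barriers on both the path rates and the spare capacities. They prove that the resulting dual algorithm converges for small stepsizes.

That algorithm requires each source to reach its optimal rates at every iteration. The protocol that is actually implemented, LBMP, replaces this step by an incremental update [1, (18)]. The update compares the *reciprocal* of the path price with the *reciprocal* of the marginal utility. It has the right equilibrium and always moves a rate in the direction of the gradient. Moreover, the objective is strictly concave, and the simulations in [1] converge. The form of the comparison therefore looks like a matter of convenience.

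In this paper, we show that the form of the comparison decides whether convergence can be guaranteed. We study the laws $\dot z=\gamma F(P,q)$, where $F$ is analytic, decreases in $P$, increases in $q$, and vanishes for $P=q$. Our results concern the delay-free fluid model unless stated otherwise.

First, with positive barrier weights, all these laws are locally exponentially stable, and all converge globally under single-path routing (Lemma 1 and Theorem 2). Neither linearization nor single-path analysis can tell them apart.

Second, a law converges for all multipath networks, utilities, and gains exactly when it has the form $f(q-P)$ (Theorem 6). For any other law, we construct a utility and parameters that give a stable limit cycle on two paths. Thus $q-P$ and $\tanh(q-P)$ are safe, while $1/P-1/q$, $\ln(q/P)$, $1-P/q$, and $e^{-P}-e^{-q}$ are not.

Third, LBMP fails with its own utility $\ln x$ (Theorem 7). For suitable gains and all small barrier weights, each of two parallel links is alternately almost idle and offered almost twice its capacity. Common stepsizes do not exclude oscillation on larger networks, and neither does reducing the steps of the discrete protocol (Corollaries 8 and 9). These results are consistent with [1, Theorem 4], which concerns exact source optimization. They show that its guarantee does not pass to the implementation.

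Section 2 introduces the model and reviews earlier work. Section 3 proves the convergence results. We construct the oscillations in Section 4 and specialize them to LBMP in Section 5. Section 6 concludes.

## 2 Background and Related Work

### 2.1 Network Model

A network has finitely many links $l$, with capacities $c_l>0$, and finitely many sources $s$, each with one or more paths $j$. Every path uses a link, and every link is used by a path. Let $\mathbf H$ be the link-path incidence matrix. We write $z_j$ for the rate of path $j$, $x_s$ for the total rate of source $s$, and $\mathbf y=\mathbf{Hz}$ for the link loads. The link prices are $\mathbf p$, and the path prices are $\mathbf P=\mathbf H^T\mathbf p$. Each utility $U_s$ is smooth on $(0,\infty)$, with $U_s'>0$ and $U_s''<0$.

Given barrier weights $\mu>0$ and $w_l>0$, the problem of [1] is

$$\text{maximize}\quad W(\mathbf z)+\sum_l w_l\ln(c_l-y_l),\qquad W(\mathbf z)=\sum_sU_s(x_s)+\mu\sum_j\ln z_j. \tag{1}$$

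It has a unique solution $\mathbf z^*$, with associated prices $p_l^*=w_l/(c_l-y_l^*)$. The marginal utility of path $j$ of source $s$ and the effective capacity of link $l$ are

$$q_j=\frac{\partial W}{\partial z_j}=U_s'(x_s)+\frac{\mu}{z_j},\qquad \hat c_l(p_l)=\Big[c_l-\frac{w_l}{p_l}\Big]^+ .$$

LBMP takes $U_s=\ln x_s$. Its updates [1, (15), (17), (18)] can be written as

$$z_j\leftarrow\Big[z_j+\gamma\Big(\frac1{P_j}-\frac1{q_j}\Big)\Big]^+,\qquad p_l\leftarrow\big[p_l+\beta\,(y_l-\hat c_l(p_l))\big]^+. \tag{2}$$

A *rate law* is a real-analytic function $F$ on $(0,\infty)^2$ such that $F(q,q)=0$ and $F_P<0<F_q$, where subscripts denote partial derivatives. Its *fluid model* is

$$\dot z_j=\gamma_jF(P_j,q_j),\qquad \dot p_l=\beta_l\,(y_l-\hat c_l(p_l)), \tag{3}$$

on the open positive orthant, with gains $\gamma_j,\beta_l>0$. LBMP corresponds to $F=1/P-1/q$. Since it updates each path once per round trip, its gains naturally differ between paths.

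At an equilibrium of (3), we have $q_j=P_j$ and $p_l=w_l/(c_l-y_l)$. These are the optimality conditions of (1), so $(\mathbf z^*,\mathbf p^*)$ is the only equilibrium.

We call $F$ *universal* if every solution of (3) converges to $(\mathbf z^*,\mathbf p^*)$, for all networks, utilities, and positive gains and weights. We call $F$ a *difference law* if $F(P,q)=f(q-P)$ for some $f$. Equivalently, the function

$$D=F_P+F_q$$

vanishes identically.

A *stable cycle* is a nonconstant periodic solution whose Floquet multipliers, apart from the trivial one, lie in the open unit disc. It attracts an open set of initial states and persists under $C^1$-small changes of the vector field. The symbol $\oint$ denotes integration over one period.

### 2.2 Stability of Multipath Rate Control: An Overview

The linear law $F=q-P$ gives the classical primal-dual gradient dynamics. Feijer and Paganini [3] analyze it with a Lyapunov function that measures the size of the vector field. Holding and Lestas [4] describe its limit sets and prove convergence for strictly concave-convex problems. Oscillations of multipath control are known when strict concavity is absent [4], [5], and the barriers in (1) remove that cause. Queueing dynamics are another known cause of oscillation [6], and they are absent from (3).

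The closest stability result is that of Peng, Walid, Hwang, and Low [7]. They consider laws that are linear in the path price. Under their structural conditions, they prove global stability if the gain of a path depends only on its own rate, and local stability for coupled gains. Theorem 6 gives an exact criterion for a class that allows both nonlinearity in the price and coupling through $q$.

Our Lyapunov function in Section 3 adapts [3] and the ideas behind stable games and $\delta$-passivity [8], [9]. The main new content of this paper is the converse. Converse results in game dynamics relate passivity to the existence of energy functions [10], or produce linearly unstable equilibria [11]. Periodic best-response dynamics in routing games have been obtained by making a pair of eigenvalues cross the imaginary axis [12]. No such crossing is possible in (3) with positive weights, because its equilibrium is always exponentially stable. We use instead two classical perturbation tools, averaging [13] and slow manifolds [14], [15].

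## 3 Convergence Analysis

Throughout this section, $\mu$ and all $w_l$ are positive.

### 3.1 Local Stability

**Lemma 1.** *For every rate law, the equilibrium of (3) is locally exponentially stable.*

**Proof.** Differentiating $F(q,q)=0$ shows that $F_q=-F_P$ on the diagonal. Let $k_j>0$ be this common value at $(q_j^*,q_j^*)$. In the deviations $\tilde{\mathbf z},\tilde{\mathbf p}$, the linearized system is

$$\dot{\tilde z}_j=\gamma_jk_j\big(\nabla^2W\,\tilde{\mathbf z}-\mathbf H^T\tilde{\mathbf p}\big)_j,\qquad \dot{\tilde p}_l=\beta_l\big((\mathbf H\tilde{\mathbf z})_l-w_l\tilde p_l/p_l^{*2}\big).$$

The form $\sum_j\tilde z_j^2/(\gamma_jk_j)+\sum_l\tilde p_l^2/\beta_l$ has derivative $2\tilde{\mathbf z}^T\nabla^2W\tilde{\mathbf z}-2\sum_lw_l\tilde p_l^2/p_l^{*2}$, which is negative definite. □

### 3.2 Global Convergence

**Theorem 2.** *Suppose that either 1) $F$ is a difference law, or 2) every source has one path. Then every solution of (3) exists for all $t\ge0$ and converges to $(\mathbf z^*,\mathbf p^*)$.*

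**Proof.** Define

$$\Psi(P,q)=-\int_q^PF(\sigma,q)\,d\sigma\ge0,\qquad V=\sum_j\gamma_j\Psi(P_j,q_j)+\frac12\sum_l\beta_l\,(y_l-\hat c_l(p_l))^2 .$$

We have $\Psi_P=-F$. The derivative $\Psi_q=-\int_q^PF_q(\sigma,q)\,d\sigma$ has the same sign as $F(P,q)$. Since $\dot{\mathbf z}^T\dot{\mathbf P}=\dot{\mathbf p}^T\dot{\mathbf y}$ and $\hat c_l$ is nondecreasing, for almost every $t$ we have

$$\dot V\le\sum_j\gamma_j\Psi_q(P_j,q_j)\,\dot q_j. \tag{4}$$

In case 1, $\Psi_q=F$, so the right side equals $\dot{\mathbf z}^T\nabla^2W\dot{\mathbf z}$. In case 2, $\dot q_j=(U_s''-\mu/z_j^2)\dot z_j$ has the sign opposite to $\Psi_q$. In both cases, the right side of (4) is negative unless $\dot{\mathbf z}=\mathbf 0$, when it is zero.

We next show that a solution stays in a compact subset of the open orthant. The bound on $V$ bounds $\mathbf y$, and hence $\mathbf z$, from above. Also, $\dot p_l>0$ whenever $p_l\le w_l/c_l$, so the prices stay away from zero.

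If $q\le\bar q<P$, then $\Psi(P,q)\ge-\int_{\bar q}^PF(\sigma,\bar q)\,d\sigma$, which tends to infinity with $P$. Since $V$ is bounded, a large $p_l$ therefore forces a large $q_j$ on every path through $l$. As $q_j\le U_s'(z_j)+\mu/z_j$, these paths have small rates. Thus $y_l<c_l/2<\hat c_l(p_l)$ once $p_l$ exceeds some constant, and the prices are bounded. Finally, $\dot z_j>0$ whenever $\mu/z_j>\sup_tP_j$, so the rates stay away from zero.

On the $\omega$-limit set, $V$ is constant, so $\mathbf z$ is constant along every solution in that set. Each $p_l$ then solves a scalar autonomous equation and is bounded for all real $t$. Because $y_l>0$, that equation has at most one equilibrium, so $p_l$ is constant. Hence the limit set consists of the unique equilibrium. □

## 4 Stable Oscillations on Two Paths

We now consider the *fork network*, which has one source and links $0,1,2$. For $j=1,2$, path $j$ consists of the shared link $0$ and link $j$. The capacities satisfy $c_0=c_1+c_2$, and $x=z_1+z_2$. For later use, we allow path-dependent weights, so that $q_j=U'(x)+\mu_j/z_j$ with $\mu_j\ge0$.

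### 4.1 Removing and Restoring the Link Barriers

When all $w_l=0$ and the link prices are positive, the rates and path prices satisfy the *reduced system*

$$\dot z_j=\gamma_jF(P_j,q_j),\qquad \dot P_j=\beta_0(x-c_0)+\beta_j(z_j-c_j),\qquad j=1,2. \tag{5}$$

We will find a stable cycle of (5) and then restore the barriers. Both steps use the following standard form of averaging [13].

**Lemma 3.** *Let $Y(X,\delta)$ be a $C^5$ vector field, and let $E$ be a smooth first integral of $Y(\cdot,0)$. Let $\Gamma\subset\{E=h^*\}$ be a periodic orbit of $Y(\cdot,0)$, with $\nabla E\ne0$ on $\Gamma$, which is a stable cycle within this level set. Let $\Gamma_h\subset\{E=h\}$ be its continuation, and put*

$$M(h)=\oint_{\Gamma_h}\nabla E\cdot\partial_\delta Y(\cdot,0)\,dt .$$

*If $M(h^*)=0$ and $M'(h^*)<0$, then $Y(\cdot,\delta)$ has a stable cycle for all small $\delta>0$, and this cycle tends to $\Gamma$ as $\delta\to0$. The range of $\delta$ is locally uniform in any further smooth parameters, provided $E$ remains a first integral at $\delta=0$.*

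**Proof.** On a transversal section, take coordinates $(h,\zeta)$ with $h=E$ and with $\Gamma_h$ crossing at $\zeta=0$. The return map has the form

$$(h,\zeta)\mapsto\big(h+\delta A(h,\zeta,\delta),\,Z(h,\zeta,\delta)\big),$$

where $A(h,0,0)=M(h)$, $Z(h,0,0)=0$, and $\partial_\zeta Z(h^*,0,0)$ has spectral radius below one.

At $(h^*,0,0)$, the Jacobian of $(A,Z-\zeta)$ in $(h,\zeta)$ is block triangular, with invertible diagonal blocks $M'(h^*)$ and $\partial_\zeta Z-I$. The implicit function theorem gives a fixed point at distance $O(\delta)$.

The derivative of the return map there has off-diagonal blocks $O(\delta)$. One eigenvalue is therefore $1+\delta M'(h^*)+O(\delta^2)$, and the others are close to those of $\partial_\zeta Z$. All these steps are locally uniform in parameters. □

Consider a periodic solution of (5). Integrating the two price equations gives a nonsingular linear system for $\oint(z_j-c_j)\,dt$, so both integrals vanish. Hence a primitive $\hat p$ of $\beta_0(x-c_0)$ is periodic. We call the solution *admissible* if its rates are positive and

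$$\max_t\hat p-\min_t\hat p<\min_{j,t}P_j .$$

**Lemma 4.** *Suppose that (5) has an admissible stable cycle $\Gamma$, and fix $\omega_0,\omega_1,\omega_2>0$. Then (3) with $w_l=w\omega_l$ has a stable cycle for all sufficiently small $w>0$. Its rates and path prices tend to those of $\Gamma$ as $w\to0$. The range of $w$ is uniform under small changes of $\mu_1,\mu_2$.*

**Proof.** On compact subsets of the open orthant, $\hat c_l=c_l-w_l/p_l$ for small $w$. The function $E=p_1/\beta_1+p_2/\beta_2-p_0/\beta_0$ then satisfies

$$\dot E=w\Big(\frac{\omega_1}{p_1}+\frac{\omega_2}{p_2}-\frac{\omega_0}{p_0}\Big).$$

At $w=0$, it is a first integral. On each level set, $(\mathbf z,\mathbf P)$ are coordinates, and the dynamics is (5).

The cycle $\Gamma$ lifts to the periodic solutions with $p_0=\hat p-\sigma$ and $p_j=P_j-\hat p+\sigma$ for $j=1,2$. By admissibility, all three prices are positive exactly when $\sigma$ lies in a certain nonempty bounded open interval. On these lifts, $E$ is an increasing affine function of $\sigma$.

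The integral $\oint(\omega_1/p_1+\omega_2/p_2-\omega_0/p_0)\,dt$ has a negative derivative in $\sigma$. At either end of the interval, a smooth nonnegative price touches zero, so the integral of its reciprocal diverges. The integral thus decreases from $+\infty$ to $-\infty$ and has a zero. Lemma 3 applies with $w$ as the small parameter. □

### 4.2 Energy Balance

Fix a reference price $a>0$, and let $k=F_q(a,a)$ and $\Phi(P)=\Psi(P,a)$. The function $\Phi$ is strictly convex, vanishes at $a$, and tends to infinity as $P\to\infty$. The oscillator

$$\dot P=u,\qquad \dot u=F(P,a) \tag{6}$$

conserves $E=u^2/2+\Phi(P)$. For $0<h<\Phi(0+)$, the level $E=h$ is a periodic orbit. On it, $P$ ranges over $[P_-(h),P_+(h)]\subset(0,\infty)$, and $\max|u|=\sqrt{2h}$.

We arrange for path 1 to follow (6) approximately, while path 2 compensates for its changes of rate. Choose $b,\lambda>0$ and $\nu\ge0$. Choose also a smooth function $r:\mathbb R\to\mathbb R$ whose derivative lies between two positive constants, and put $\varphi=r^{-1}$. For small $\delta>0$, set

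$$\gamma_1=\beta_1=1,\quad \gamma_2=\frac1{k\delta},\quad \beta_2=b\delta,\quad \beta_0=\lambda,\quad \mu_1=\mu_2=\nu\delta .$$

Introduce coordinates $(P,u,\pi,v)$ by

$$P_1=P,\qquad z_1=c_1+u,\qquad P_2=a+\delta\pi,\qquad x=c_0+\delta v .$$

The capacity $c_1$ is fixed. The remaining data are chosen in one of two ways.

**C1:** $c_2=1/\delta$, and $U'(c_0+\delta v)=a-\delta\varphi(v)$ for $v$ in a sufficiently large fixed compact interval. For small $\delta$, this extends to a utility on $(0,\infty)$.

**C2:** $c_2=c_1$, $\nu=0$, $a=1$, $U=c_0\ln x$, and $r(\theta)=c_0\theta$.

In both cases,

$$q_1=a-\delta\varphi(v)+\frac{\delta\nu}{c_1+u}+O(\delta^2),\qquad q_2=a-\delta\varphi(v)+O(\delta^2), \tag{7}$$

with remainders that are smooth in all variables, including $\delta$.

Let $\psi(P)=F(P,a)+bP$. Along the orbit $E=h$ of (6), consider

$$\dot\theta=\frac{d}{dt}\psi(P)-\lambda r(\theta). \tag{8}$$

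Its period map is a contraction. Hence it has a unique periodic solution $\theta_h$, which depends smoothly on $h$. Define

$$G(h)=-\oint D(P,a)\,u\,\theta_h\,dt,\qquad B(h)=-\oint\frac{F_q(P,a)\,u}{c_1+u}\,dt, \tag{9}$$

the latter for $\sqrt{2h}<c_1$. The next lemma identifies $G$ as the energy supplied by the rate law and $\nu B$ as the energy removed by the path barrier.

**Lemma 5.** *Suppose that $G-\nu B$ vanishes at $h^*$ with negative derivative, and that $\sqrt{2h^*}<c_1$. Then, under C1 or C2, system (5) has an admissible stable cycle for all small $\delta>0$. As $\delta\to0$, the pair $(P,u)$ on this cycle tends to the orbit $E=h^*$ of (6), while $\pi$ and $v$ remain bounded.*

**Proof.** By (7), $\dot z_2=F(a+\delta\pi,q_2)/(k\delta)=-\pi-\varphi(v)+O(\delta)$. Thus (5) becomes

$$\begin{aligned}
\dot P&=u+\delta\lambda v,& \dot u&=F(P,q_1),\\
\dot\pi&=\lambda v-bu+\delta bv,& \delta\dot v&=F(P,a)-\pi-\varphi(v)+O(\delta),
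\end{aligned} \tag{10}$$

with smooth right sides. Put $\theta=F(P,a)-\pi$. At $\delta=0$, the last equation gives $v=r(\theta)$, and its derivative in $v$ is $-\varphi'(v)<0$.

We apply Fenichel's theorem [14], [15]. It states that a compact piece of such a normally hyperbolic graph continues to a locally invariant graph for small $\delta$. For any prescribed finite $n$, the continuation is jointly $C^n$ in the slow variables and $\delta$. Here the graph is $v=r(\theta)+O(\delta)$.

On this graph, the flow of $(P,u,\theta)$ at $\delta=0$ is (6) together with (8). It conserves $E$. Its periodic orbit in the level $E=h$ has the nontrivial multiplier $\exp(-\lambda\oint r'(\theta_h)\,dt)<1$. For small $\delta$, equations (7) and (10) give

$$\dot E=\delta\Big[uF_q(P,a)\Big(\frac{\nu}{c_1+u}-\theta\Big)-\lambda r(\theta)F(P,a)\Big]+O(\delta^2).$$

Along (6), we have $F(P,a)=\dot u$ and $uF_P(P,a)=\ddot u$. Substituting $F_q=D-F_P$, we find that the function of Lemma 3 is

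$$M=G-\nu B+\oint\big(\ddot u\,\theta_h-\lambda r(\theta_h)\dot u\big)\,dt .$$

By integration by parts and (8), the last integral equals

$$-\oint\dot u\,\big(\dot\theta_h+\lambda r(\theta_h)\big)\,dt=-\oint\dot u\,(\ddot u+bu)\,dt=0 .$$

Lemma 3 now gives a cycle that is stable within the invariant graph.

It remains to check the fourth multiplier. By Liouville's formula, the product of all four multipliers is $\exp\big(-\delta^{-1}\oint\varphi'(v)\,dt+O(1)\big)$. The three multipliers within the graph stay away from zero, so the fourth tends to zero.

Both rates are positive for small $\delta$, because $\sqrt{2h^*}<c_1\le c_2$. Finally, $\hat p$ has derivative $\delta\lambda v$, while the path prices stay away from zero. Hence the cycle is admissible. □

### 4.3 Universal Laws versus Difference Laws

For a difference law, $G$ vanishes identically. For every other law, we can make it positive.

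**Theorem 6.** *A rate law is universal if and only if it is a difference law. For every other rate law, there are a utility, capacities, gains, and $\mu>0$ such that (3) on the fork network has a stable cycle for every sufficiently small common weight $w_l=w>0$.*

**Proof.** Sufficiency is Theorem 2. Suppose that $D\not\equiv0$, and choose $a$ with $D(\cdot,a)\not\equiv0$. By analyticity, $D(\cdot,a)$ does not vanish identically on any interval. We use C1.

*Step 1: Supplying energy.* Fix $h_0\in(0,\Phi(0+))$, and let $I=[P_-(h_0),P_+(h_0)]$. All integrals in this step are over the orbit $E=h_0$. Let $\Lambda$ be the primitive of $D(\cdot,a)$ for which $\oint\Lambda(P)\,dt=0$. It is nonconstant on $I$.

Let $\bar P$ be the time average of $P$, and take $C>\max_I|D(\cdot,a)|$. The two functions

$$R_\pm(P)=-\Lambda(P)\pm C(P-\bar P)$$

have nonvanishing derivatives on $I$ and time average zero. Moreover,

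$$\oint\Lambda R_+\,dt+\oint\Lambda R_-\,dt=-2\oint\Lambda^2\,dt<0 .$$

One of them, which we call $R$, therefore satisfies $\oint\Lambda R\,dt<0$.

On $I$, the derivative $\psi'=F_P(\cdot,a)+b$ is negative for small $b>0$ and positive for large $b$. Choose $b$ so that $\psi'$ has the sign of $R'$. Then $r=R\circ\psi^{-1}$ has a positive derivative on $\psi(I)$. Extend it smoothly to $\mathbb R$, with its derivative between two positive constants.

Write $\theta_{h_0}=\psi(P)+e$. By (8), $\dot e=-\lambda r(\psi(P)+e)$, so periodicity gives

$$\oint r(\psi(P)+e)\,dt=0=\oint r(\psi(P))\,dt .$$

Since $r$ is increasing, $e$ has a zero. Gronwall's inequality then gives $\max|e|=O(\lambda)$ as $\lambda\to0$. Integrating (9) by parts and using $\oint\Lambda(P)\psi'(P)\dot P\,dt=0$, we obtain

$$G(h_0)=\oint\Lambda(P)\,\dot\theta_{h_0}\,dt=-\lambda\oint\Lambda(P)\,r(\theta_{h_0})\,dt=-\lambda\oint\Lambda R\,dt+O(\lambda^2).$$

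Fix $\lambda$ so small that $G(h_0)>0$.

*Step 2: Limiting the amplitude.* Choose $h_1\in(h_0,\Phi(0+))$ such that $G>0$ on $[h_0,h_1]$, and set $c_1=\sqrt{2h_1}$. This choice does not affect $G$. Combining the two halves of the orbit in (9) gives

$$B(h)=\int_{P_-(h)}^{P_+(h)}F_q(P,a)\,\frac{\sqrt{2(h-\Phi(P))}}{h_1-h+\Phi(P)}\,dP>0 .$$

Since $\Phi(P)\sim k(P-a)^2/2$ near $a$, monotone convergence shows that $B(h)\to\infty$ as $h\uparrow h_1$. Hence $B/G$ has a positive derivative at some $h^*\in(h_0,h_1)$.

Set $\nu=G(h^*)/B(h^*)>0$. Then $G-\nu B=G\,(1-\nu B/G)$ vanishes at $h^*$ with negative derivative. Fix a small $\delta$ in Lemma 5, so that $\mu=\nu\delta>0$. Lemma 4 with $\omega_l=1$ completes the proof. □

## 5 LBMP: Oscillation of the Practical Implementation

Theorem 6 adapts the utility to the law. For LBMP, no such adaptation is needed. In this section, $F=1/P-1/q$.

### 5.1 Path Rates and Link Utilization

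Consider the fork network with $U=\ln x$, $c_0=1$, and $c_1=c_2=1/2$. As the barrier weights vanish, the optimal rates tend to $1/2$ and the optimal path prices tend to $1$.

**Theorem 7.** *For every $\eta\in(0,1/4)$, there are gains $\gamma_1,\gamma_2,\beta_0,\beta_1,\beta_2$ and a number $\bar w>0$ with the following property. For all $0\le\mu<\bar w$ and all common weights $0<w<\bar w$, system (3) on this network has a stable cycle on which*

1) *each path rate falls below $\eta$ and rises above $1-\eta$, while $|x-1|<\eta$ throughout;*
2) *the price $P_1$ falls below $\eta$ and rises above $1/\eta$;*
3) *the time average of the overload $[z_1-c_1]^++[z_2-c_2]^+$ exceeds $1/4-\eta$.*

**Proof.** We use C2 and normalize the capacities at the end. Here $a=k=1$, and

$$\Phi(P)=P-1-\ln P,\qquad D(P,1)=1-P^{-2}.$$

Every $h>0$ gives a periodic orbit of (6). With $m=\lambda c_0$, equation (8) reads $\dot\theta+m\theta=g_h(t)$, where $g_h=(b-P^{-2})u$. Start each orbit at $(P_+(h),0)$. Then

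$$m\,\theta_h(t)=\int_0^\infty e^{-\sigma}g_h(t-\sigma/m)\,d\sigma .$$

Locally uniformly in $h$, the function $g_h$ is bounded and $\partial_hg_h$ grows at most linearly in $|t|$. By dominated convergence, $m\theta_h\to g_h$ and $m\,\partial_h\theta_h\to\partial_hg_h$ locally uniformly as $m\to\infty$. Thus $mG$ converges locally in $C^1$ to

$$G_\infty(h)=\oint(P^{-2}-1)(b-P^{-2})u^2\,dt=b\,(J_2-J_0)-(J_4-J_2), \tag{11}$$

where

$$J_n(h)=\oint P^{-n}u^2\,dt=2\int_{P_-}^{P_+}P^{-n}|u|\,dP .$$

We estimate these integrals for large $h$. Put $\epsilon=P_-(h)$. From $\Phi(P_\pm)=h$, we have $\epsilon\le e^{-h}$ and $P_+\le2h+2$. For $P\in[2\epsilon,3\epsilon]$ and large $h$,

$$u^2/2=\ln(P/\epsilon)-(P-\epsilon)\ge\ln2-2\epsilon\ge1/2 .$$

Together with $|u|\le\sqrt{2h}$, this gives

$$J_n\ge2\cdot3^{-n}\epsilon^{1-n},\qquad J_2\le2\sqrt{2h}/\epsilon,\qquad J_0\le2\sqrt{2h}\,(2h+2).$$

Hence $J_2/J_0\to\infty$ and $J_4/J_2\to\infty$, so $Q=(J_4-J_2)/(J_2-J_0)$ tends to infinity.

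There are therefore arbitrarily large $\bar h$ at which $J_2>J_0$, $Q>0$, and $Q'>0$. Choose one with $P_-(\bar h)<\eta$ and $P_+(\bar h)>1/\eta$, and set $b=Q(\bar h)$. By (11), $G_\infty=(J_2-J_0)(b-Q)$ vanishes at $\bar h$ with negative derivative. For a large fixed $m$, the function $G$ has a zero $h^*$ with negative derivative, close enough to $\bar h$ that both price inequalities still hold.

The function $G$ depends on $\lambda$ and $c_0$ only through $m$. We may therefore choose $c_1=c_2=c$ with

$$1-\eta<\sqrt{2h^*}/c<1,$$

and set $\lambda=m/(2c)$. Lemma 5 gives an admissible stable cycle. As $\delta\to0$, its rates tend to $c+u$ and $c-u$, and its overload tends to $|u|$.

To estimate the overload, let $T$ be the period of the orbit $E=h^*$. The average of $|u|$ is $2(P_+-P_-)/T$. Between $1$ and either turning point $P_\pm$, convexity gives

$$h^*-\Phi(P)\ge h^*\,\frac{|P_\pm-P|}{|P_\pm-1|}.$$

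Hence $T=2\int_{P_-}^{P_+}dP/|u|\le4(P_+-P_-)/\sqrt{2h^*}$, and the average of $|u|$ is at least $\sqrt{2h^*}/2$.

Finally, divide all rates, capacities, and $\gamma_j$ by $c_0=2c$, and multiply all $\beta_l$ by $c_0$. This leaves the prices unchanged and turns the utility into $\ln x$. The limiting orbit satisfies 1)–3) with strict inequalities, so the cycle satisfies them for a small fixed $\delta$. Lemma 4, applied near $\mu_1=\mu_2=0$, gives $\bar w$. □

The gains in Theorem 7 do not depend on $\mu$ and $w$. The oscillation thus keeps its size as the barriers vanish, which is the limit in which [1] recovers the maximum utility.

The example also applies to the reciprocal update with the prices of TRUMP [2]. There, a link announces the sum of a loss price, which obeys (3) with $w_l=0$, and a load-dependent cost $wf_l(y_l)$. For smooth $f_l$ and small $w$, this is a small perturbation of (5), so the admissible stable cycle of (5) persists.

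### 5.2 Common Stepsizes

The gains above are widely separated. Nevertheless, requiring equal gains does not restore convergence, because the topology can reproduce their effect. We allow several paths to use the same links of the model. Such paths differ only in uncongested links of zero weight, which carry no price and are omitted.

**Corollary 8.** *For all $\gamma,\beta>0$, there is a network with one source and utility $\ln x$ on which the fluid model of LBMP, with $\gamma_j=\gamma$, $\beta_l=\beta$, and $w_l=w$, has a stable cycle for all sufficiently small $\mu,w>0$.*

**Proof.** The admissible stable cycle of (5) constructed in Theorem 7 persists under small changes of the gains. We may therefore take the gains rational. After rescaling time, they are integers $\gamma_j=N_j$ and $\beta_l=K_l$.

Replace link $l$ by $K_l$ links of capacity $c_l$ in series, and path $j$ by $N_j$ copies. Give every path and link gain one. The subspace on which copies have equal rates and series links have equal prices is invariant. On it, the total rates $z_j$ and total prices $p_l$ obey the fork equations with

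$$\gamma_j=N_j,\qquad \beta_l=K_l,\qquad \mu_j=N_j\mu,\qquad w_l=K_lw .$$

Lemma 4 gives a cycle that is stable within this subspace.

Now linearize the full system along the cycle. The difference $d$ between two copies of path $j$ satisfies $\dot d=-\mu F_q\,(N_j/z_j)^2d$. The difference between two copies of link $l$ satisfies $\dot d=-w(K_l/p_l)^2d$. Hence all the remaining multipliers lie in $(0,1)$.

The scaling $(\mathbf z,\mathbf c,\mathbf p)\mapsto(\sigma\mathbf z,\sigma\mathbf c,\mathbf p/\sigma)$ preserves $\gamma,\mu,w$ and divides $\beta$ by $\sigma^2$. A rescaling of time multiplies both gains by the same factor. Together, these produce any prescribed pair $(\gamma,\beta)$. □

### 5.3 Discrete Updates and Feedback Delay

We return to the protocol (2). Suppose that path $j$ updates every $T_j$ time units with stepsize $\tau\gamma_jT_j$, and link $l$ updates every $T_l$ time units with stepsize $\tau\beta_lT_l$. Each update may use past values, or averages of past values, of bounded age. The periods and the age bound are fixed.

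**Corollary 9.** *Let $\Gamma$ be a stable cycle from Theorem 7 or Corollary 8, and let $\rho>0$. There are $\rho',\tau_0>0$ such that, for $0<\tau<\tau_0$, every run whose initial history lies within $\rho'$ of $\Gamma$ stays within $\rho$ of $\Gamma$ forever. In particular, for small $\rho$, these runs do not converge to the optimum.*

**Proof.** We may assume that the closed $\rho$-neighborhood of $\Gamma$ lies in the open orthant and excludes the equilibrium. Choose $\rho'$ and $t_1$ such that fluid solutions starting within $\rho'$ of $\Gamma$ stay within $\rho/2$, and are within $\rho'/2$ at time $t_1$.

Measure time on the scale $\tau t$. While a run remains in the $\rho$-neighborhood, its steps are $O(\tau)$, its data are $O(\tau)$ old, and the projections in (2) are inactive. It therefore satisfies the integral form of (3) on $[0,t_1]$ up to an error $O(\tau)$.

By Gronwall's inequality, the run stays within $O(\tau)$ of the fluid solution, uniformly in the starting state. For small $\tau$, it remains within $\rho$ of $\Gamma$ and is within $\rho'$ at time $t_1$. Repeating the argument proves the claim. □

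## 6 Conclusion and Future Work

We determined which analytic, monotone comparisons of path price and marginal utility make the barrier fluid model converge for all networks, utilities, and gains. They are exactly the functions of the difference $q-P$. The reciprocal comparison of LBMP is not one of them, and it can sustain large oscillations on two paths, even though the optimum is unique and locally exponentially stable. The remedy uses no additional feedback. Replacing $1/P_j-1/q_j$ by $q_j-P_j$, or by a bounded law such as $\tanh(q_j-P_j)$, makes the fluid model globally convergent for all positive gains and weights.

Our counterexamples are asymptotic constructions. They give no numerical thresholds and do not show that the configurations simulated in [1] oscillate. It remains to determine the range of gains for which the reciprocal law is safe on a given topology. It is also open whether the difference laws remain the only universal analytic laws when all utilities are required to be logarithmic.
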